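# A Sharp Spectral Threshold for Learning Stable Koopman Models from Noisy Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the linear part of a stable Koopman model, namely the Jacobian at the equilibrium, can be learned from $K$ noisy trajectories. The system is a $C^s$ map on $\mathbb R^n$ ($s,n\ge2$) that contracts at rate $a$ to a known equilibrium, and its fastest mode decays no faster than $a^{qt}$, with $q>1$. The initial states have an unknown density, bounded above and below on a cube around the equilibrium. Every sample carries Gaussian noise of fixed, known variance. We prove a phase transition at $q=s$. For $q<s$, the minimax error is $K^{-(s-q)/(2s)}$ up to a power of $\log K$, and a convex program using three samples per trajectory attains this rate. For $q\ge s$, the minimax error lies between two negative powers of $\log K$, even with infinitely long trajectories. The lower bounds hold for nearly linear systems with exact, global and nearly isometric Koopman embeddings, so no parameterization, cost function or lifting dimension can remove them. The same rates hold for learning an expert's feedback gain on a known, fully actuated plant.

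## 1 Introduction

A stable system reveals its dynamics only through transients. Once a trajectory has settled, further samples contain little but noise, and identification must rely on repeated experiments from different initial states. It is therefore important to know how the attainable accuracy depends on the number of experiments.

Koopman models make this question look linear. Building on the link between contraction and Koopman representations in [20], Fan, Yi, Rye, Shi and Manchester [6] represent a contracting map by an embedding and a Schur stable matrix, and learn both by unconstrained minimization of a simulation error. In [6, Sec. 4.3] they recommend using many trajectories and remark that estimates from noisy data converge. They leave open the conditions that make the data informative, as well as probabilistic error bounds. One might hope that at least the matrix, a finite-dimensional object, can be learned at a polynomial rate.

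Existing results do not settle this. Measurement noise is known to bias dynamic mode decomposition [8]. The instrumental-variable method of Wanner and Mezić [18] removes the bias for ergodic data when the observables span an invariant subspace. Polynomial spectral rates are available for Markov processes sampled from an invariant distribution [9], and the rate $K^{-1/2}$ is optimal in a finite-dimensional regression model [5]. For deterministic systems, Schötz and Siebel [14] prove polynomial lower bounds for estimating a vector field from noisy trajectories with *known* initial states.

When the initial state is also measured with noise, the first two samples form an errors-in-variables regression, in which nonparametric rates under Gaussian noise are logarithmic [7]. That theory does not cover whole trajectories. Their later samples accumulate at the equilibrium and, as we show, can make the rate polynomial.

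In this paper, we prove that the answer depends on how the smoothness $s$ compares with the spectral spread $q=\log b/\log a$. Here $a$ is the contraction rate and $b$ bounds the eigenvalue moduli from below. Under the assumptions of Section 3, which make precise those in the abstract, the main contributions are as follows.

1. We construct two nearly linear systems with exact stable Koopman models that $K$ infinitely long noisy trajectories cannot distinguish. One of their eigenvalues differs by $K^{-\kappa}$ divided by a power of $\log K$, where $\kappa=\max\{0,(s-q)/(2s)\}$ (Theorem 1). For $q\ge s$, a worst-case accuracy $\epsilon$ therefore requires $\exp(\epsilon^{-c})$ trajectories, for some $c>0$.

2. For $q<s$, we give an estimator with error $O(K^{-\kappa})$ (Theorem 2). It needs neither an invariant dictionary nor a nonresonance condition. Hence the exponent $\kappa$ and the threshold $q=s$ are both sharp (Theorem 3).

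3. We transfer these rates to imitation learning on a known, fully actuated plant (Corollary 1).

For example, among $C^2$ systems with rate $a=0.9$, the Jacobian can be learned at a polynomial rate if $b=0.85$, but not if $b=0.8$. The inequality $q<s$ is classical in another role: together with nonresonance, it gives the existence and uniqueness of $C^s$ linearizing coordinates and principal eigenfunctions [15, 10]. To our knowledge, it has not previously been identified as a statistical threshold.

*Notation.* We write $|\cdot|$ for the Euclidean or $\ell^2$ norm and $|\cdot|_1$ for the $\ell^1$ norm. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix, or the Euclidean norm of the coefficients of a polynomial. The norm $\|\cdot\|_{C^m}$ is the largest supremum of a partial derivative of order at most $m$. The $t$-th iterate of $f$ is $f^t$, and $\mathcal X=[-1,1]^n$. The space $\mathcal P_j$ consists of the real polynomials on $\mathbb R^n$ of degree at most $j$ that vanish at the origin. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $n,s,a,b,H,\sigma$ and, where these occur, on $m$ and $\eta$.

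## 2 Preliminaries

Consider the discrete-time system

$$x_{t+1}=f(x_t),\qquad x_t\in\mathbb R^n,\qquad f(0)=0. \tag{1}$$

We use a quantitative form of contraction [11].

**Definition 1.** The system (1) is *contracting with rate $a\in(0,1)$ and overshoot $H$* if there is a metric $I\preceq M(x)\preceq H^2I$ such that

$$Df(x)^\top M(f(x))\,Df(x)\preceq a^2M(x),\qquad\forall x.$$

Iterating this inequality gives

$$\|Df^t(x)\|\le Ha^t,\qquad |f^t(x)|\le Ha^t|x|. \tag{2}$$

**Definition 2.** An *exact stable Koopman model* of (1) consists of a Schur stable matrix $A_N\in\mathbb R^{N\times N}$, a $C^1$ map $\phi:\mathbb R^n\to\mathbb R^N$ and a left inverse $\phi^{\mathtt L}$ of $\phi$, such that $\phi\circ f=A_N\phi$ and $D\phi^\top D\phi$ is uniformly bounded and uniformly positive definite.

This is the model class M1 of [6], with the conditions D1 and D2 of that paper. Differentiating at the origin yields

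$$A_N\,D\phi(0)=D\phi(0)\,A,\qquad A:=Df(0).$$

Thus every exact model contains a copy of $A$, acting on the tangent space of the embedded state space. The eigenvalues of $A$ are the principal Koopman eigenvalues, and the construction in [6, Thm. 1] takes $A_N=A$. A learned model with differentiable components provides an estimate of $A$, namely the Jacobian of $x\mapsto\phi^{\mathtt L}(A_N\phi(x))$ at the origin. A lower bound for estimating $A$ therefore applies to such models for every $N$.

## 3 Motivations and Problem Set

Fix integers $n,s\ge2$ and real numbers $0<b<a<1$, $H\ge2$ and $\sigma>0$. All of them are known to the learner.

**Assumption 1.** The map $f$ is $C^s$, its partial derivatives of orders $1,\dots,s$ are bounded by $H$, and (1) is contracting with rate $a$ and overshoot $H$.

Let $\mathcal F$ be the set of these maps. Let $\mathcal F_b\subset\mathcal F$ consist of those for which $A$ is invertible and $\|A^{-t}\|\le Hb^{-t}$ for all $t\ge0$. Define

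$$q:=\frac{\log b}{\log a}>1,\qquad \kappa:=\max\Big\{0,\frac{s-q}{2s}\Big\}.$$

**Assumption 2.** The data are

$$\tilde x^{\,i}_t=f^t(x^i_0)+\sigma\xi^i_t,\qquad i=1,\dots,K,\quad t=0,1,2,\dots$$

All $x_0^i$ and $\xi^i_t\sim\mathcal N(0,I)$ are independent. The $x^i_0$ have a common unknown density $p$ supported on $\mathcal X$, with $\frac12\le2^np\le2$ there.

The data are favourable in two respects: the initial states cover a neighbourhood of the equilibrium, and each trajectory is observed forever. We address the following problems.

- **P1** (Identification). Determine the order of the minimax risk
$$\mathcal R_K:=\inf_{\hat A}\ \sup_{f\in\mathcal F_b,\ p}\ \mathbb E\|\hat A-A\|,$$
where $\hat A$ ranges over all measurable functions of the data.
- **P2** (Imitation learning). Do the same for the gain, at the equilibrium, of an expert policy observed through noisy demonstrations.

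**Remark 1.** Minimizing the simulation error does not solve P1. Take the scalar system $x_{t+1}=ax_t$, the embedding $\phi(x)=x$ and the model $z_{t+1}=\lambda z_t$, started at the measured initial state as in [6]. For a fixed horizon $T\ge1$, the cost per trajectory converges as $K\to\infty$ to a multiple of

$$\sum_{t=1}^T\big[(a^t-\lambda^t)^2\,\mathbb Ex_0^2+\sigma^2(1+\lambda^{2t})\big].$$

Its derivative at $\lambda=a$ is positive, so the minimizer is inconsistent. This is the familiar bias discussed in [8], and it can be corrected. The obstruction in the next section applies to every estimator.

## 4 Limits of Learning Stable Koopman Models

In this section, we hide a change of a fast eigenvalue behind a small oscillation driven by a slow mode. The construction is planar, and we write the state as $(x,y)$.

### 4.1 Matching moments on a cusp

The function $|x|^q\cos(L\log|x|)$, extended by $0$ at the origin, is a Koopman eigenfunction of $x\mapsto ax$ with eigenvalue $a^q$ whenever $L\log a\in2\pi\mathbb Z$. Eigenfunctions of such limited smoothness are the classical source of non-uniqueness in linearization; see [10].

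For large $L$, the graph of this function nearly fills a cusp. We show that any small displacement of the graph can then be undone, in all moments up to a high order, by a small change of density. The first step is a special case of the Markov inequality on sets with polynomial cusps [13], which we prove directly.

**Lemma 1.** Fix an integer $m\ge0$. There is $\gamma_0=\gamma_0(q,m)>0$ such that, for every sufficiently large integer $k$, one can choose $L\in[1,k^{\gamma_0}]$ with $L\log a\in2\pi\mathbb Z$ for which the following holds.

Let $\psi(x)=|x|^q\cos(L\log|x|)$, and let $\theta$ be a continuous function on $\Omega=[-1,1]^2$ with $|\theta(x,y)-\psi(x)|\le k^{-\gamma_0}$. Then there is a $C^\infty$ probability density $p$ on $\Omega$ with $\|p-\frac14\|_{C^m}\le1/k$ such that

$$\int_\Omega R\big(x,y,\theta(x,y)\big)\,p\;dx\,dy=\frac14\int_\Omega R\big(x,y,\psi(x)\big)\,dx\,dy \tag{3}$$

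for every polynomial $R$ of degree at most $k$.

**Proof.** Put $S=\{(x,y,z):(x,y)\in\Omega,\ |z|\le|x|^q\}$. Let $V$ be the space of polynomials of degree at most $k$ in three variables, with the norm $\|R\|_S=\max_S|R|$.

*Step 1: derivative bounds.* We use A. A. Markov's inequality [1]: a polynomial $g$ of degree at most $k$ on an interval $J$ satisfies $\max_J|g'|\le(2k^2/|J|)\max_J|g|$. Iterating it in Taylor's formula gives $|g|\le e^{2k^2d/|J|}\max_J|g|$ within distance $d$ of $J$.

Let $\|R\|_S=1$. At points of $S$ with $|x|\ge k^{-2}$, Markov's inequality in $z$ gives $|\partial_zR|\le k^{2q+2}$. If $(x,y,z)\in S$ and $0\le x<k^{-2}$, then $S$ contains the segment $\{(x',y,z):k^{-2}\le x'\le1\}$, of length at least $3/4$. Extrapolating $\partial_zR$ from this segment costs a factor of at most $e^{8/3}<15$. Negative $x$ is treated symmetrically. Hence

$$\|\partial_zR\|_S\le\Lambda_0\|R\|_S,\qquad\Lambda_0:=15k^{2q+2},\qquad\forall R\in V.$$

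Iterating this bound in Taylor's formula shows that $|R|\le e\|R\|_S$ on the larger set $\{(x,y)\in\Omega,\ |z|\le|x|^q+1/\Lambda_0\}$. The function $|x|^q$ is $q$-Lipschitz on $[-1,1]$. So each point of $S$ is an endpoint of a segment in the larger set, parallel to the $x$-axis and of length $1/(q\Lambda_0)$.

Markov's inequality now gives $\|\partial_xR\|_S\le2eqk^2\Lambda_0\|R\|_S$. It also gives $\|\partial_yR\|_S\le k^2\|R\|_S$. All three partial derivatives thus have operator norm at most $\Lambda:=6qk^2\Lambda_0$ on $V$. Consequently,

$$|R(v+\zeta)-R(v)|\le(e^{\Lambda|\zeta|_1}-1)\|R\|_S\le2\Lambda|\zeta|_1\|R\|_S \tag{4}$$

whenever $v\in S$ and $|\zeta|_1\le1/\Lambda$.

*Step 2: the graph detects every polynomial.* Let $L$ be the smallest number with $L\ge8\pi(1+q)\Lambda$ and $L\log a\in2\pi\mathbb Z$. Write $Z_\psi=(x,y,\psi(x))\in S$ and $Z_\theta=(x,y,\theta(x,y))$.

Take $(x,y,z)\in S$ with $x\ne0$. As $x'$ moves from $x$ to $xe^{-2\pi/L}$, the function $\cos(L\log|x'|)$ runs through a full period, so it equals $z/|x|^q$ somewhere. At that point,

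$$|x-x'|+|z-\psi(x')|\le(1+q)\frac{2\pi}L\le\frac1{4\Lambda}.$$

Points of $S$ with $x=0$ already lie on the graph. By (4), if $\|R\|_S=1$, then $|R(Z_\psi)|\ge\frac12$ at some point of $\Omega$.

Choose a square in $\Omega$ of side $\rho=1/(32\Lambda L)$ containing this point. Since $\psi$ is $2L$-Lipschitz on $[-1,1]$, (4) shows that $R(Z_\psi)$ has constant sign and modulus at least $\frac14$ on the square. If

$$k^{-\gamma_0}\le1/(16\Lambda), \tag{5}$$

then $R(Z_\theta)$ has constant sign and modulus at least $\frac18$ there. Rescaling a fixed bump function to the square, we obtain a smooth $r$ with

$$\|r\|_{C^m}\le1,\qquad\int_\Omega r\,R(Z_\theta)\ge\omega:=c\rho^{m+2}. \tag{6}$$

*Step 3: duality.* The functionals $R\mapsto\int_\Omega rR(Z_\theta)$, with $r$ smooth and $\|r\|_{C^m}\le1$, form a convex subset of the dual space $V^*$. By (6) and the separation theorem, its closure contains the ball of radius $\omega$. In finite dimension, a convex set and its closure have the same interior. The set itself therefore contains the open ball.

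By (4), the functional $R\mapsto\frac14\int_\Omega[R(Z_\psi)-R(Z_\theta)]$ has norm at most $2\Lambda k^{-\gamma_0}$. If

$$2\Lambda k^{-\gamma_0}<\omega/k, \tag{7}$$

it is represented by a smooth $r$ with $\|r\|_{C^m}\le1/k$. Then $p=\frac14+r$ is positive and satisfies (3). Taking $R=1$ shows that $p$ has mass one.

Finally, $\Lambda$, $L$ and $1/\omega$ are bounded by powers of $k$ whose exponents depend only on $q$ and $m$. Thus (5), (7) and $L\le k^{\gamma_0}$ hold for a suitable $\gamma_0$ and all large $k$. $\square$

### 4.2 Indistinguishable stable Koopman models

We now have the following lower-bound construction.

**Theorem 1.** Fix an integer $m\ge0$. There is $\gamma_1=\gamma_1(s,q,m)$ such that, for every sufficiently large $K$ and

$$\delta:=K^{-\kappa}\lceil\log K\rceil^{-\gamma_1},$$

there are two pairs $(f_i,p_i)$, $i=0,1$, with these properties.

- **L1:** $f_i\in\mathcal F_b$ is a $C^\infty$ diffeomorphism with Jacobian $A_i=\operatorname{diag}(a,\,b+i\delta,\,a,\dots,a)$ at the origin. The map $x\mapsto f_i(x)-A_ix$ has $C^s$ norm at most $C/\log K$.
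- **L2:** $f_i$ has an exact stable Koopman model $(A_i,\phi_i,\phi_i^{-1})$ on $\mathbb R^n$, with $N=n$ and $\sup_x\|D\phi_i(x)-I\|\le C/\log K$.
- **L3:** $p_i$ is a $C^\infty$ density on $\mathcal X$ with $\|p_i-2^{-n}\|_{C^m}\le1/\log K$, and it satisfies Assumption 2.
- **L4:** The laws of the entire data set under the two pairs are at total variation distance at most $C/\log K$.

**Proof.** It suffices to treat $n=2$. Further coordinates are given the dynamics $x\mapsto ax$ and independent uniform initial values under both hypotheses.

*Step 1: the systems.* Let $k=\lceil\log K\rceil$, take $L$ and $\gamma_0$ from Lemma 1, and set

$$\gamma_1=(s+1)\gamma_0+2,\qquad\varepsilon=\frac{K^{-\kappa}}{kL^s},\qquad h=K^{-1/(2s)}.$$

Then

$$\delta\le\delta/\varepsilon\le k^{-\gamma_0-1}. \tag{8}$$

Put $b_i=b+i\delta$ and $q_i=\log b_i/\log a$. For large $K$ we have $b_1\le(a+b)/2$, hence $q_1>1$. Moreover $0\le q-q_1\le C\delta$, so (8) gives $h^{q_1}\le Ch^q$. The functions

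$$\psi_i(x)=|x|^{q_i}\cos(L\log|x|)$$

satisfy $\psi_i(ax)=b_i\psi_i(x)$, and $\psi_0=\psi$.

Choose a smooth cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ for $h\le|x|\le1$, vanishes unless $h/2\le|x|\le2$, and satisfies $|\chi^{(j)}(x)|\le C|x|^{-j}$ for $j\le s$. Define

$$f_i(x,y)=\big(ax,\ b_iy+w_i(x)\big),\qquad w_i=\varepsilon\chi\,\psi_{1-i}. \tag{9}$$

Each system is thus forced by an eigenfunction carrying the eigenvalue of the *other* system.

*Step 2: L1 and L2.* The map $f_i$ is a smooth diffeomorphism and is linear near the origin. For $j\le s$, we have $|w_i^{(j)}(x)|\le C\varepsilon L^j|x|^{q_{1-i}-j}$ on the support of $\chi$. Therefore

$$\|w_i\|_{C^s}\le C\varepsilon L^s\max\{1,h^{q-s}\}=C\varepsilon L^sK^\kappa=C/k.$$

For the embedding, we use a backward series of the type in [2, 6]:

$$g_i(x)=\sum_{j\ge1}b_i^{\,j-1}w_i(a^{-j}x),\qquad\phi_i(x,y)=(x,\ y-g_i(x)).$$

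Since $b_i<a$, the series and its derivative converge uniformly, and

$$\sup|g_i'|\le\frac{\sup|w_i'|}{a-b_i}\le\frac Ck.$$

The identity $g_i(ax)=b_ig_i(x)+w_i(x)$ gives $\phi_i\circ f_i=A_i\phi_i$, which proves L2. Since $\|A_i\|=a$, the metric $M=2D\phi_i^\top D\phi_i$ satisfies Definition 1 for large $K$. Also $\|A_i^{-t}\|\le b^{-t}$, so L1 holds.

*Step 3: a common three-dimensional space of trajectories.* Call a trajectory *ideal* if it is generated by (9) with $\chi$ replaced by $1$. Let

$$c_t=\frac{b_1^t-b^t}{\delta},\qquad0\le c_t\le ta^{t-1}.$$

The ideal trajectory of system $i$ from $(x,y)$ has $x_t=a^tx$ and $y_t=b_i^ty+\varepsilon c_t\psi_{1-i}(x)$. Since $b_1^t=b^t+\delta c_t$, this trajectory equals $\mathcal T(x,y,\theta_i(x,y))$, where

$$\mathcal T(x,y,z)=\big(a^tx,\ b^ty+\varepsilon c_tz\big)_{t\ge0},$$

$$\theta_0=\psi_1(x),\qquad\theta_1=\psi_0(x)+\frac\delta\varepsilon\,y.$$

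The linear map $\mathcal T:\mathbb R^3\to\ell^2$ is the same for both systems, and its norm is at most $C$.

On $\Omega$ we have

$$|\theta_0-\psi|\le(q-q_1)|x|^{q_1}\big|\log|x|\big|\le C\delta,\qquad|\theta_1-\psi|\le\delta/\varepsilon.$$

By (8), Lemma 1 applies to both $\theta_i$ for large $K$. It provides densities $p_i$ satisfying L3, under which the two vectors $(x,y,\theta_i)$ have the same moments up to degree $k$.

*Step 4: ideal trajectories are indistinguishable.* We use the standard moment comparison for Gaussian mixtures [3, 19]. Let $\nu_i$ be the law of $\sigma^{-1}\mathcal T(x,y,\theta_i)$ under $p_i$. Both laws are supported in a ball of $\ell^2$ centred at zero, of radius $B\le C$.

After division by $\sigma$, a noisy ideal trajectory has the density

$$\pi_i(\xi)=\int\exp\big(\langle v,\xi\rangle-\tfrac12|v|^2\big)\,d\nu_i(v)$$

with respect to the law of a standard Gaussian sequence $\xi$. With $\nu=\nu_0-\nu_1$, Gaussian integration gives

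$$\mathbb E(\pi_0-\pi_1)^2=\iint e^{\langle v,v'\rangle}\,d\nu(v)\,d\nu(v').$$

For fixed $v'$, the function $\langle v,v'\rangle^j$ is a polynomial of degree at most $j$ in the three arguments of $\mathcal T$. The terms of order $j\le k$ in the exponential series therefore vanish. For large $K$,

$$\mathbb E(\pi_0-\pi_1)^2\le4\sum_{j>k}\frac{B^{2j}}{j!}\le4e^{B^2}\Big(\frac{eB^2}k\Big)^k\le e^{-4k}\le K^{-4}.$$

The total variation distance is thus at most $K^{-2}$ for one trajectory, and at most $K^{-1}$ for $K$ independent trajectories.

*Step 5: the cutoff is invisible.* For an initial state in $\Omega$, the true and ideal forcings differ only at times when $|a^tx|<h$. The absolute differences sum over time to at most $\varepsilon h^{q_1}/(1-a)$. Solving the stable scalar recursion for $y_t$, we find that the true and ideal trajectories differ in $\ell^1$, and hence in $\ell^2$, by at most

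$$C\varepsilon h^q\le\frac Ck\,K^{-\kappa-q/(2s)}\le\frac C{k\sqrt K}.$$

Conditionally on all $K$ initial states, the true and ideal data are Gaussian with covariance $\sigma^2I$, and their means are at distance at most $C/k$. Their total variation distance is therefore at most $C/k$. Averaging over the initial states preserves this bound. Together with Step 4 and the triangle inequality, this proves L4. $\square$

**Remark 2.** The threshold can be read from (9). To imitate a mode that decays like $b^t$, the forcing must have size $|x|^q$ along the slow motion $x_t=a^tx$. If $q\ge s$, this is compatible with a $C^s$ bound at every scale. If $q<s$, the imitation must stop at some scale $h$, and its amplitude can be at most of order $h^{s-q}$. Stopping changes a trajectory by about $h^s$, which stays below the noise when $h^s\le K^{-1/2}$.

## 5 Learning at the Optimal Polynomial Rate

In this section, we show that Theorem 1 has the right exponent. We fit a polynomial to a single late transition $x_\tau\mapsto x_{\tau+1}$, where the Taylor remainder is only $O(a^{s\tau})$. Polynomials of the initial state serve as instrumental variables.

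### 5.1 An excitation inequality

We need a fixed, finite set of instruments that remains informative however large $\tau$ is. We begin with an elementary dichotomy estimate.

**Lemma 2.** Let $G\in\mathbb C^{D\times D}$, $0<r_-\le r_+$ and $\eta_0>0$. Suppose that each eigenvalue of $G$ has modulus at most $r_--\eta_0$ or at least $r_++\eta_0$. Then, for all $z$ and $0\le j\le t$,

$$|G^jz|\le C_0\big(r_-^{\,j}|z|+r_+^{\,j-t}|G^tz|\big),$$

where $C_0$ depends only on $D$, $\eta_0$ and an upper bound for $\|G\|$.

**Proof.** Let $\omega_j$ denote the expression in parentheses. It satisfies $r_-\omega_j\le\omega_{j+1}\le r_+\omega_j$. After a unitary change of basis, $G$ is upper triangular. We bound the coordinates of $G^jz$ in turn, starting with the last.

Each coordinate obeys $w_{j+1}=\lambda w_j+h_j$, where $h_j$ involves only the coordinates already treated. By induction, $|h_j|\le C_1\omega_j$. If $|\lambda|\le r_--\eta_0$, use

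$$w_j=\lambda^jw_0+\sum_{i<j}\lambda^{j-1-i}h_i.$$

If $|\lambda|\ge r_++\eta_0$, use

$$w_j=\lambda^{j-t}w_t-\sum_{j\le i<t}\lambda^{j-1-i}h_i.$$

In both cases, summing a geometric series gives $|w_j|\le(1+C_1/\eta_0)\,\omega_j$. $\square$

The next result assumes that the spectrum avoids the critical circle. For a given $\eta\in(0,a^s]$, this means

$$\big||\lambda|-a^s\big|\ge\eta\quad\text{for every eigenvalue }\lambda\text{ of }A. \tag{10}$$

When $q<s$, condition (10) holds throughout $\mathcal F_b$ with $\eta=\min\{b-a^s,a^s\}$.

**Proposition 1.** There are $d$ and $C$, depending only on $n,s,a,H,\eta$, with the following property. If $f\in\mathcal F$ satisfies (10) and $x_0$ has a density as in Assumption 2, then

$$|\nabla Q(0)^\top A^t|\le C\Big(\max_{|\alpha|\le d}\big|\mathbb E[x_0^\alpha\,Q(x_t)]\big|+a^{st}\|Q\|\Big) \tag{11}$$

for all $Q\in\mathcal P_s$ and all $t\ge0$. Here $\alpha$ is a multi-index and $|\alpha|$ is its total degree.

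**Proof.** *Step 1: one transition.* Let $F$ be the Taylor polynomial of $f$ at the origin, of degree $s-1$. Define a linear operator $G$ on $\mathcal P_s$ by letting $GP$ be the truncation of $P\circ F$ to degree $s$. Then $\|G\|\le C$ and $\nabla(GP)(0)=A^\top\nabla P(0)$. We claim that

$$|\nabla(P\circ f-GP)(x)|\le C\big(|\nabla P(0)|\,|x|^{s-1}+\|P\|\,|x|^s\big) \tag{12}$$

for $|x|\le H\sqrt n$. Indeed,

$$\nabla(P\circ f-P\circ F)=(Df-DF)^\top\nabla P(f)+DF^\top\big(\nabla P(f)-\nabla P(F)\big).$$

Here $\|Df-DF\|\le C|x|^{s-1}$, $|f-F|\le C|x|^s$ and $|\nabla P(f)|\le|\nabla P(0)|+C\|P\||x|$. The terms removed by truncation have degree at least $s+1$, so their gradient is at most $C\|P\||x|^s$. This proves (12).

*Step 2: many transitions.* Write

$$u=Q\circ f^t,\qquad P_j=G^jQ,\qquad\ell_j=(A^\top)^j\nabla Q(0),\qquad E=a^{st}\|Q\|.$$

With $e_j=P_j\circ f-P_{j+1}$, telescoping gives $u=P_t+\sum_{j<t}e_j\circ f^{t-1-j}$. By (2) and (12), for $x\in\mathcal X$,

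$$|\nabla(u-P_t)(x)|\le C|x|^{s-1}\sum_{j<t}a^{s(t-j)}|\ell_j|+C|x|^s\sum_{j<t}a^{(s+1)(t-j)}\|P_j\|.$$

For the first sum, apply Lemma 2 to $A^\top$ with $r_\pm=a^s\pm\eta/2$ and $\eta_0=\eta/2$. Summing two geometric series bounds it by $C(|\ell_t|+E)$.

For the second sum, divide $(a^{s+1},a^s)$ into $\dim\mathcal P_s+1$ open intervals of equal length. One of them contains no modulus of an eigenvalue of $G$. Apply Lemma 2 with $r_-=r_+=r$ its midpoint and $\eta_0$ half its length. Since $r<a^s$, this gives $\|P_j\|\le Cr^{j-t}(\|P_t\|+E)$. Since $r\ge a^{s+1}+\eta_0$, the sum is at most $C(\|P_t\|+E)$. Hence

$$|\nabla(u-P_t)(x)|\le C(|\ell_t|+E)|x|^{s-1}+C(\|P_t\|+E)|x|^s. \tag{13}$$

*Step 3: from the function to its coefficients.* Write $\|u\|_p^2=\mathbb E\,u(x_0)^2$ and let $0<\rho\le1$. Apply the equivalence of norms on $\mathcal P_s$ to the polynomial $P_t(\rho\,\cdot)$, whose linear coefficient is $\rho\ell_t$. Integrating (13) from the origin and using the lower bound on $p$, we get

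$$\begin{aligned}\rho|\ell_t|+\rho^s\|P_t\|&\le C\|P_t(\rho\,\cdot)\|_{L^2(\mathcal X)}\\&\le C\rho^{-n/2}\|u\|_p+C\rho^s(|\ell_t|+E)+C\rho^{s+1}(\|P_t\|+E).\end{aligned}$$

Fix $\rho$ with $C\rho\le\frac12$. As $s\ge2$, the terms containing $|\ell_t|$ and $\|P_t\|$ on the right are absorbed on the left. Using (13) once more,

$$\|P_t\|+\sup_{\mathcal X}|\nabla u|\le C(\|u\|_p+E). \tag{14}$$

*Step 4: finitely many instruments.* Let $\Pi_d$ be the orthogonal projection in $L^2(p)$ onto the polynomials of degree at most $d$. For $d\ge n$, tensor-product Bernstein polynomials of total degree at most $d$ approximate $u$ on $\mathcal X$ within $Cd^{-1/2}\sup_{\mathcal X}|\nabla u|$. By (14),

$$\|u\|_p\le\|\Pi_du\|_p+Cd^{-1/2}(\|u\|_p+E).$$

Fix $d$ with $Cd^{-1/2}\le\frac12$, so that $\|u\|_p\le2\|\Pi_du\|_p+E$. For this $d$, the Gram matrix of the monomials is bounded below uniformly in $p$. Therefore

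$$\|\Pi_du\|_p\le C\max_{|\alpha|\le d}|\mathbb E[x_0^\alpha u(x_0)]|.$$

Since $|\ell_t|\le\|P_t\|$ and $u(x_0)=Q(x_t)$, (14) now yields (11). $\square$

### 5.2 Learning framework

For a polynomial $P$, define

$$P^\sharp=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\,\Delta^jP,$$

where $\Delta$ is the Laplacian. Then $\mathbb EP^\sharp(x+\sigma\xi)=P(x)$ for $\xi\sim\mathcal N(0,I)$. This is the usual correction in polynomial regression with Gaussian errors [4]. We combine it with instruments taken from an earlier sample, an idea used for Koopman estimation in [18].

> **E1. Late-transition estimator.** Choose $\tau\ge1$ and take $d$ from Proposition 1. For $P\in(\mathcal P_{s-1})^n$ and $|\alpha|\le d$, set
> $$\hat g_\alpha(P)=\frac1K\sum_{i=1}^K(x^\alpha)^\sharp(\tilde x^{\,i}_0)\,\big[\tilde x^{\,i}_{\tau+1}-P^\sharp(\tilde x^{\,i}_\tau)\big].$$
> Let $\hat P$ be the least-norm minimizer of $\sum_\alpha|\hat g_\alpha(P)|^2$ subject to $\|P\|\le H(n\dim\mathcal P_{s-1})^{1/2}$. Return $\hat A=D\hat P(0)$.

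This is a least-squares problem over a ball. Its number of unknowns depends only on $n$ and $s$.

**Theorem 2.** Under Assumptions 1 and 2 and condition (10), the estimator E1 satisfies

$$\mathbb E\|(\hat A-A)A^\tau\|\le C\big(K^{-1/2}+a^{s\tau}\big). \tag{15}$$

In particular, for $K\ge2$ and $\tau=\lceil\log K/(2s\log(1/a))\rceil$:

1. If $Av=\lambda v$ with $|v|=1$ and $|\lambda|=a^{q_\lambda}>a^s$, then $\mathbb E|\hat Av-\lambda v|\le CK^{-(s-q_\lambda)/(2s)}$.
2. If $q<s$ and $f\in\mathcal F_b$, then $\mathbb E\|\hat A-A\|\le CK^{-\kappa}$.

**Proof.** The noises at times $0$, $\tau$ and $\tau+1$ are independent. Hence the mean of $\hat g_\alpha(P)$ is

$$g_\alpha(P)=\mathbb E\big[x_0^\alpha\,(f-P)(x_\tau)\big].$$

Collect these quantities into vectors $\hat g(P)$ and $g(P)$. Let $\Xi$ be the supremum of $|\hat g(P)-g(P)|$ over the feasible ball. The map $\hat g$ is affine in $P$. Its coefficients are averages of $K$ independent variables, whose variances are bounded uniformly in $\tau$ by (2). Thus $\mathbb E\,\Xi\le CK^{-1/2}$.

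The Taylor polynomial $F$ is feasible, and $|g(F)|\le Ca^{s\tau}$ by (2). Optimality of $\hat P$ gives $|g(\hat P)|\le|g(F)|+2\Xi$. Therefore

$$\max_{|\alpha|\le d}\big|\mathbb E_{x_0}[x_0^\alpha(\hat P-F)(x_\tau)]\big|\le|g(F)-g(\hat P)|\le Ca^{s\tau}+2\Xi,$$

where the expectation is over a fresh initial state, with $\hat P$ held fixed.

Apply Proposition 1 to each component of $\hat P-F$, whose norm is at most $C$. This gives $\|(\hat A-A)A^\tau\|\le C(a^{s\tau}+\Xi)$, and taking expectations proves (15).

For the stated $\tau$, we have $a^{s\tau}\le K^{-1/2}$ and $a^{-\tau}\le a^{-1}K^{1/(2s)}$. Claim 1 follows from $(\hat A-A)A^\tau v=\lambda^\tau(\hat Av-\lambda v)$. Claim 2 follows from $\|A^{-\tau}\|\le Ha^{-q\tau}$. $\square$

**Remark 3.** Claim 1 holds even if other eigenvalues lie inside the critical circle, provided (10) is satisfied. Modes that are too fast to be learned at a polynomial rate therefore do not spoil the slower ones. The exponent does not depend on $n$, although the constant does.

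Beyond the threshold, consistent estimation remains possible. The next bound follows from a standard deconvolution argument for compactly supported distributions; compare [12].

**Proposition 2.** Under Assumptions 1 and 2, there is an estimator using only the first two samples of each trajectory such that, for large $K$,

$$\mathbb E\|\hat A-A\|\le C\Big(\frac{\log\log K}{\log K}\Big)^{s-1}.$$

**Proof.** Let $k\ge3$ be odd and let $T_k$ be the Chebyshev polynomial of degree $k$. Writing $x^{(j)}$ for the coordinates of $x$, define the polynomial

$$W(x)=\prod_{j=1}^n\Big(\frac{T_k(x^{(j)})}{kx^{(j)}}\Big)^{2s+2}.$$

The identity $|T_k(\sin\vartheta)|=|\sin k\vartheta|$ shows that $W\ge c$ on $[-1/k,1/k]^n$. It also shows that $0\le W\le\prod_j\min\{1,|kx^{(j)}|^{-2s-2}\}$ on $\mathcal X$.

Let $\varphi(x)$ be the vector of monomials $(kx)^\alpha$ with $|\alpha|\le s-1$. Write the Taylor polynomial as $F=\Theta^\top\varphi$. Then $\|\Theta\|\le C$, and the rows of $\Theta$ of degree one form $A^\top/k$. Set

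$$\Gamma=k^n\,\mathbb E[(W\varphi\varphi^\top)(x_0)],\qquad Y=k^n\,\mathbb E[(W\varphi)(x_0)\,x_1^\top].$$

The substitution $z=kx$ and the bounds on $p$ give $\Gamma\succeq cI$ and

$$\|Y-\Gamma\Theta\|\le Ck^{-s}\int_{\mathbb R^n}(1+|z|)^{2s-1}\prod_j\min\{1,|z^{(j)}|^{-2s-2}\}\,dz\le Ck^{-s}.$$

Estimate $\Gamma$ and $Y$ without bias by the empirical means $\hat\Gamma$ and $\hat Y$ of $k^n(W\varphi\varphi^\top)^\sharp(\tilde x_0)$ and $k^n(W\varphi)^\sharp(\tilde x_0)\tilde x_1^\top$. The entries of $W\varphi\varphi^\top$ and $W\varphi$ have degree at most $Ck$, and their coefficients have absolute sum at most $C^k$. The representation $P^\sharp(x)=\mathbb EP(x+\sqrt{-1}\,\sigma\xi)$ and Gaussian moment bounds yield

$$\mathbb E\big(\|\hat\Gamma-\Gamma\|+\|\hat Y-Y\|\big)\le k^{C_1k}K^{-1/2}$$

for a constant $C_1$.

Take the largest odd $k$ with $k^{C_1k}\le K^{1/4}$, which is of order $\log K/\log\log K$. With probability at least $1-K^{-1/8}$, both estimation errors are at most $K^{-1/8}$. On that event, $\hat\Theta=\hat\Gamma^{-1}\hat Y$ satisfies $\|\hat\Theta-\Theta\|\le Ck^{-s}$. The matrix $\hat A$ read from its rows of degree one then has error at most $Ck^{1-s}$.

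Replace $\hat A$ by zero if $\hat\Gamma$ is singular or $\|\hat A\|>2H$. For large $K$, this does not occur on the event above, and the complementary event contributes at most $3HK^{-1/8}$ to the risk. $\square$

### 5.3 Minimax rates

We can now answer P1.

**Theorem 3.** In the setting of Section 3, there is $\gamma=\gamma(s,q)$ such that the following holds for all sufficiently large $K$. If $q<s$, then

$$K^{-\frac{s-q}{2s}}(\log K)^{-\gamma}\le\mathcal R_K\le CK^{-\frac{s-q}{2s}}.$$

If $q\ge s$, then

$$(\log K)^{-\gamma}\le\mathcal R_K\le C\Big(\frac{\log\log K}{\log K}\Big)^{s-1}.$$

The lower bounds remain valid if $f$ is known to have an exact stable Koopman model with $N=n$, and if only the smallest eigenvalue modulus of $A$ is to be estimated.

**Proof.** The upper bounds are Theorem 2 and Proposition 2. For the lower bounds, apply Le Cam's two-point argument [17] to the pairs of Theorem 1 with $m=0$. Let $\mathbb P_0$ and $\mathbb P_1$ be the two laws of the data. Every estimator $\hat\lambda$ satisfies $|\hat\lambda-b|+|\hat\lambda-b-\delta|\ge\delta$. By L4, for large $K$,

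$$\mathbb E_0|\hat\lambda-b|+\mathbb E_1|\hat\lambda-b-\delta|\ge\delta\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac\delta2.$$

One of the two risks is therefore at least $\delta/4$. The numbers $b$ and $b+\delta$ are the smallest eigenvalues of $A_0$ and $A_1$, and also their $(2,2)$ entries. So the bound applies to both estimation problems. Taking $\gamma=\gamma_1+1$ absorbs the constants. $\square$

**Remark 4.** Suppose that the initial states were observed exactly. The pairs $(x_0^i,\tilde x^{\,i}_1)$ would then form an ordinary regression sample, and $A$ could be estimated at the rate $K^{-(s-1)/(2s+n)}$ for every $q$ [16]. Removing the noise from the first sample of each trajectory alone would thus restore a polynomial rate.

## 6 Imitation Learning

We turn to P2. Consider the known, fully actuated plant $x_{t+1}=u_t$, controlled by an unknown expert $u_t=f(x_t)$ with $f\in\mathcal F_b$. A demonstration consists of the noisy states in Assumption 2 and the noisy inputs $\tilde u_t=u_t+\sigma\xi'_t$. The $\xi'_t$ are further independent standard Gaussian vectors.

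This setting lies within the stabilizable model class M2 of [6] for the experts of Theorem 1. With the pre-feedback $u=\phi_i^{-1}(v)$, the coordinate $z=\phi_i(x)$ obeys $z_{t+1}=v_t$. The expert is then the linear stabilizing feedback $v=A_iz$.

**Corollary 1.** In this setting, the minimax risk for estimating the expert's gain $Df(0)$ from $K$ demonstrations satisfies the bounds of Theorem 3.

**Proof.** For the upper bounds, discard the inputs. For the lower bounds, note that each $x_t$ with $t\ge1$ is measured twice, through $\tilde x_t$ and $\tilde u_{t-1}$. Give the learner a second measurement of $x_0$ as well.

The difference of two such measurements is independent of their average and of the state, and its law does not depend on $(f,p)$. The averages follow Assumption 2 with noise level $\sigma/\sqrt2$. Theorem 1 at this noise level therefore gives L4 for the demonstrations, and the proof of Theorem 3 applies. $\square$

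## 7 Conclusion

For $C^s$ contracting systems observed through Gaussian noise, with initial states drawn from an unknown density around the equilibrium, the linear part of a stable Koopman model can be learned at a polynomial minimax rate exactly when the spectral spread $q$ is smaller than $s$. The optimal exponent is then $(s-q)/(2s)$. At and beyond the threshold, the rate is logarithmic, even for nearly linear systems with exact and well-conditioned embeddings.

These results are worst-case and asymptotic at a fixed noise level. We have not determined the optimal powers of $\log K$. Our lower bound also perturbs the initial density, by an amount that tends to zero in any prescribed $C^m$ norm. Whether exact knowledge of that density changes the rates remains open.
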